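# A sharp smoothness condition for a nonmonotone derivative-free Broyden method for underdetermined systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method DF-QNB of Echebest, Schuverdt and Vignau combines the Broyden update with a nonmonotone derivative-free line search of memory $M$. For $M\ge2$ its convergence was proved under a Dennis–Moré type hypothesis on the generated matrices. We remove that hypothesis. Suppose that the iterates are bounded, that the forcing terms of the linear subproblems stay away from 1, and that the forward and backward trial steps have comparable lengths. If the Jacobian has a concave modulus of continuity $\omega$ with $\int_0^1t^{M-2}\omega(t)^{1-M}dt=\infty$, in particular if it is Lipschitz, then $F(x_k)\to0$. For $M\ge2$, examples with suitably chosen admissible directions and small line search tolerances show that the integral condition cannot be weakened and that the comparability cannot be omitted. Under the same assumptions, for Lipschitz Jacobians, a fixed residual is reached within $\exp(C\gamma^{-M})$ iterations, where $\gamma$ is the sufficient decrease parameter. The order of this exponent is attained.

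**Mathematical subject classification:** Primary: 65H10; Secondary: 90C53, 90C56.

**Key words:** underdetermined nonlinear systems, Broyden update, nonmonotone line search, global convergence, Osgood condition.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, be continuously differentiable. We study the solution of

$$F(x)=0\tag{1}$$

when the values of $F$ are available but its Jacobian $J$ is not. Progress is measured by $f(x)=\frac12\|F(x)\|^2$.

For square systems, Griewank [6] and Li and Fukushima [9] globalized Broyden's method by derivative-free line searches. The analysis in [9], which was extended to multipoint secant updates in [2], rests on the square summability of the steps. That property is no longer guaranteed when $f(x_k)$ is replaced in the test by the largest of the last $M$ values of $f$, as proposed by Grippo, Lampariello and Lucidi [7] and adopted for equations in [8]. Related line searches for constrained systems are studied in [12, 15], and complexity bounds for residual methods in [5, 16]. For underdetermined systems, local results on Quasi-Newton methods can be found in [17] and, more recently, in [11].

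Echebest, Schuverdt and Vignau [4] defined for (1) the Broyden method DF-QNB, which accepts a step $s$ when

$$f(x_k+s)\le\bar f_k+\eta_k-\gamma\|s\|^2,\qquad \bar f_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}).\tag{2}$$

Its linear subproblems are solved with a relative residual at most $\theta_k$, the forcing term. Assuming that $\theta_k$ is eventually constant, they proved two results.

- If the Broyden matrices $B_k$ and the directions $d_k$ satisfy
$$\lim_{k\to\infty}\langle(B_k-J(x_k))d_k,F(x_k)\rangle=0,\tag{3}$$
then the limit points of a certain subsequence solve (1) [4, Theorem 4.2].
- If $M=1$, the level set is bounded and $J$ is Lipschitz, then (3) is not needed, and some limit point solves (1) [4, Theorem 4.5].

Condition (3) cannot be checked from the data of the problem. We know of no result that removes it for $M\ge2$, although $M=2$ is the value used in the experiments of [4].

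In the present paper we determine when it can be removed. The answer depends on the modulus of continuity $\omega$ of $J$ through the condition

$$\int_0^1\frac{t^{M-2}}{\omega(t)^{M-1}}\,dt=\infty .\tag{4}$$

For $M=2$ this is Osgood's condition. For $M\ge2$ it holds for $\omega(t)=t$ and fails for $\omega(t)=t^a$ with $a<1$. If $\omega(t)=t\log^a(1/t)$ near 0, it holds exactly when $a\le1/(M-1)$.

Our main result, Theorem 3.3, concerns bounded runs with $\theta_k$ eventually constant. For $M\ge2$ it also asks that the line search be *balanced*, meaning that its forward and backward trial steps have comparable lengths. It states that (4) implies $F(x_k)\to0$ along the whole sequence. This contains [4, Theorem 4.5] and extends it to every memory. For Lipschitz Jacobians the proof also gives the iteration bound $\exp(C\gamma^{-M})$.

Theorem 4.1 shows that these results are sharp. For $M\ge2$, convergence can fail for every $\omega$ that violates (4), and without balance it can fail for an analytic $F$. The exponent $\gamma^{-M}$ is attained. The examples use small tolerances $\eta_k$ and the freedom that DF-QNB leaves in choosing a solution of an underdetermined linear system. The exponential lower bound persists for (ill-conditioned) square systems, where there is no such freedom.

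Section 2 contains the properties of the line search, and Section 3 the convergence results. The examples are constructed in Section 4. Section 5 gives conclusions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_1,e_2,\dots$ are the canonical vectors.
- $g=\nabla f=J^TF$. We write $F_k,J_k,f_k,g_k$ for the values at $x_k$.
- $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$, $t_k=\|s_k\|$ and, if $s_k\neq0$, $u_k=s_k/t_k$.
- A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ that vanishes exactly at 0. Then $\ell(t)=\omega(t)/t$ is nonincreasing, so $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.
- $\mu_k=\ell(1/k)^{1-M}$ for $k\ge1$. This sequence is nonincreasing. By the integral test, (4) is equivalent to $\sum_k\mu_k/k=\infty$.

## 2 Properties of the nonmonotone line search

We first recall the line search of [4], which is adapted from [8].

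**Algorithm 1.** *Given $x_k$, $d_k\ne0$, $0<\tau_{\min}<\tau_{\max}<1$, $0<\gamma<1$, $M\ge1$, and $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$.*

Step 1: *Set $\alpha_+=\alpha_-=1$.*

Step 2: *If $s=\alpha_+d_k$ satisfies (2), return $s_k=s$ and $\alpha_k=\alpha_+$. Otherwise, if $s=-\alpha_-d_k$ satisfies (2), return $s_k=s$ and $\alpha_k=\alpha_-$.*

Step 3: *Multiply each of $\alpha_+,\alpha_-$ by a factor in $[\tau_{\min},\tau_{\max}]$ and go to Step 2.*

The search terminates because $\eta_k>0$. We call it **balanced** if there is a constant $\kappa\ge1$ such that $1/\kappa\le\alpha_+/\alpha_-\le\kappa$ in all trials of all iterations. Using one factor for both signs, as in halving, gives $\kappa=1$.

In this section a *run* is a finite or infinite sequence of iterations of two kinds. A *regular* iteration applies Algorithm 1 to a direction with $0<\|d_k\|\le\Delta$. For such an iteration we put $q_k=1/\|d_k\|$, so that $\alpha_k=q_kt_k$. A *null* iteration has $d_k=0$ and $x_{k+1}=x_k$.

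The following hypothesis is in force in Sections 2 and 3.

**(H)** *The iterates satisfy $\|x_k\|\le\rho$. On the ball $\|x\|\le\rho+\Delta+1$ we have $\|F\|\le L$, $\|J\|_F\le L$ and $\|J(x)-J(x')\|_F\le L\,\omega(\|x-x'\|)$.*

Every bounded run satisfies (H) for some $L$ and some modulus $\omega$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $n,\omega,L,M,\Delta,\tau_{\min},\tau_{\max},\kappa$ and an upper bound for $\eta$. In particular, they do not depend on $k$ or $\gamma$.

**Proposition 2.1.** *Let $p=\log\tau_{\max}/\log\tau_{\min}\in(0,1)$ and let iteration $k$ be regular.*

(a) $|\langle g_k,u_k\rangle|\le C\omega(\alpha_k^p)$.

(b) *If the search is balanced and $\alpha_k<1$, then $\bar f_k-f_k\le Ct_k\omega(t_k)$.*

*Proof.* Part (a) is immediate if $\alpha_k=1$. Suppose that $\nu\ge1$ reductions were made. Let $v=d_k/\|d_k\|$, and let $x_k\pm a_\pm v$ be the two points rejected just before the last reduction.

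For $t\le\Delta$ we have $t\le C\omega(t)$, so $g$ has modulus $C\omega$ at these distances. The failure of (2) and the Mean Value Theorem give, for both signs,

$$0\le\bar f_k-f_k<\pm a_\pm\langle g_k,v\rangle+Ca_\pm\omega(a_\pm).\tag{5}$$

Hence $|\langle g_k,v\rangle|\le C\omega(\max\{a_+,a_-\})$. Since $\alpha_k\ge\tau_{\min}^\nu$, we have $a_\pm\le\Delta\tau_{\max}^{\nu-1}\le C\alpha_k^p$. This proves (a).

For (b), use (5) with a sign for which $\pm\langle g_k,v\rangle\le0$, and note that balance gives $a_\pm\le\kappa t_k/\tau_{\min}$. □

Define

$$H_k=\sum_{i\ge k}\eta_i,\qquad W_k=\bar f_k+H_k,\qquad D_k=W_k-W_{k+M}.$$

Both kinds of iteration satisfy (2), that is,

$$\gamma t_k^2\le W_k-f_{k+1}-H_{k+1}.\tag{6}$$

Also $\bar f_{k+1}\le\max\{\bar f_k,f_{k+1}\}\le\bar f_k+\eta_k$, so $W_k$ is nonincreasing. Therefore $D_k\ge0$ and $\sum_kD_k\le MW_0\le C$. Moreover $f_k\le f_0+\eta$, so a run is bounded whenever the level set $\{f\le f_0+\eta\}$ is.

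Given $k$, choose $r=r(k)\in\{k+1,\dots,k+M\}$ with $f_r=\bar f_{k+M}$. Then

$$W_k-f_r-H_r\le D_k.\tag{7}$$

The next proposition is the backward induction of [7], adapted to (2).

**Proposition 2.2.** *In an infinite run, $s_k\to0$, the sequence $\{f_k\}$ converges, and $\langle g_k,d_k\rangle\to0$.*

*Proof.* For $k\le l\le r$ put $\sigma_l=W_k-f_l-H_l$. By (7), $\sigma_r\le D_k$. For $k<l\le r$, inequality (6) and the bound $\|g\|\le L^2$ give

$$\gamma t_{l-1}^2\le\sigma_l,\qquad\sigma_{l-1}\le\sigma_l+L^2t_{l-1}.$$

Since $D_k\to0$, at most $M$ applications of these inequalities show that $t_k\to0$ and $\sigma_k=\bar f_k-f_k\to0$. As $\bar f_k=W_k-H_k$ converges, so does $f_k$.

At regular iterations, $|\langle g_k,d_k\rangle|\le C\|d_k\|\omega(\alpha_k^p)$ and $\min\{\alpha_k,\|d_k\|\}\le\sqrt{t_k}$. This gives the last assertion. □

The following estimate takes the place of the square summability of the steps.

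**Proposition 2.3.** *Assume that $M=1$ or that the search is balanced. Let $k\ge1$ and let the iterations $k,\dots,k+M-1$ be regular. Then there is $i=i(k)\in\{k,\dots,k+M-1\}$ such that*

$$\alpha_k\le\alpha_i\qquad\text{and}\qquad\mu_kt_i^2\le C\gamma^{-M}(D_k+k^{-2}).$$

*Proof.* Let $i$ be the largest index in $\{k+1,\dots,r-1\}$ with $\alpha_i=1$, and let $i=k$ if there is none. In both cases $\alpha_k\le\alpha_i$.

Put $b=(D_k/\gamma+k^{-2})^{1/2}$ and $T_l=\max\{t_l,b\}$. By (6) and (7), $T_{r-1}=b$.

Let $i<l\le r-1$, which is possible only if $M\ge2$. Then $\alpha_l<1$. From (6), Proposition 2.1(b) and $T_l\ge1/k$ we obtain

$$\gamma t_{l-1}^2\le(W_{l-1}-W_l)+(\bar f_l-f_l)\le D_k+CT_l\omega(T_l)\le D_k+C\ell(1/k)T_l^2 .$$

Thus $T_{l-1}^2\le\Lambda T_l^2$ with $\Lambda=1+C\ell(1/k)/\gamma$, and so $t_i^2\le\Lambda^{M-1}b^2$. Since $\ell(1/k)\ge\ell(1)$ and $\gamma<1$, we have $\Lambda\le C\ell(1/k)/\gamma$ with a larger constant. The result follows. □

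**Remark 2.4.** Proposition 2.2 also applies to bounded runs of the spectral method DF-SAUNE of [4]. Its directions are multiples of $E_j^TF_k$, where the matrices $E_j$ are used cyclically and the coefficients are bounded and bounded away from zero in absolute value. Since $s_k\to0$, every limit point $x^*$ satisfies $\langle g(x^*),E_j^TF(x^*)\rangle=0$ for every $j$. In [4, Theorem 3.1] this is obtained, without boundedness, for one $j$ and along a subsequence.

## 3 Convergence of DF-QNB without the Dennis–Moré condition

The method is Algorithm 4 of [4], with stopping tolerance zero.

**Algorithm 2 (DF-QNB).** *Given $x_0$, $B_0\in\mathbb R^{m\times n}$, $0\le\theta_0<1$, $\Delta>0$ and the parameters of Algorithm 1. For $k=0,1,\dots$:*

Step 1: *If $F_k=0$, stop.*

Step 2: *Look for $d$ with $B_kd+F_k=0$ and $\|d\|\le\Delta$. If none is found, compute a least squares solution $d$. If*

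$$\|B_kd+F_k\|\le\theta_k\|F_k\|\quad\text{and}\quad\|d\|\le\Delta,\tag{8}$$

*set $d_k=d$ and $\theta_{k+1}=\theta_k$. Otherwise make a null iteration, with $B_{k+1}=B_k$ and $\theta_{k+1}=(1+\theta_k)/2$, and skip Step 3.*

Step 3: *Compute $s_k$ by Algorithm 1. Set $x_{k+1}=x_k+s_k$ and*

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}.\tag{9}$$

Fix $\varepsilon>0$ and $\bar\theta<1$. In this section the constants may also depend on $\varepsilon$, $\bar\theta$ and an upper bound for $\|B_0\|_F$.

The next lemma starts from the Frobenius norm identity used in [9, Lemma 2.6]. Its point is that the decrease is proportional to $q_k^2$. This compensates for the short steps with $\alpha_k=1$, about which Proposition 2.1(b) says nothing.

**Lemma 3.1.** *There are numbers $R_k\ge0$, with $R_k^2\le Ck$ for $k\ge1$, such that*

$$R_{k+1}^2\le R_k^2-c\,q_k^2+C\sqrt k\,\alpha_k\tag{10}$$

*at every regular iteration $k\ge1$ with $\|F_k\|\ge\varepsilon$ and $\theta_k\le\bar\theta$.*

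*Proof.* For any matrix $Z$, (9) gives $B_{k+1}-Z=(B_k-Z)(I-u_ku_k^T)+(y_k/t_k-Zu_k)u_k^T$. Hence

$$\|B_{k+1}-Z\|_F^2=\|B_k-Z\|_F^2-\|(B_k-Z)u_k\|^2+\|y_k/t_k-Zu_k\|^2.\tag{11}$$

Taking $Z=0$, we get $\|B_k\|_F^2\le\|B_0\|_F^2+L^2k$ for all $k$.

Let $\delta\in(0,1]$ be a constant to be chosen, and let $Z_k$ be the mean of $J$ over the ball of center $x_k$ and radius $\delta$. Then

$$\|Z_k-J_k\|_F\le L\omega(\delta),\qquad\|Z_{k+1}-Z_k\|_F\le Ct_k/\delta .$$

The second bound follows by estimating the volume of the symmetric difference of the two balls. Put $R_k=\|B_k-Z_k\|_F$, so that $R_k^2\le Ck$.

By (8), $\langle F_k,B_kd_k\rangle\le-(1-\bar\theta)\|F_k\|^2$. With $c_0=(1-\bar\theta)\varepsilon$, Proposition 2.1(a) yields

$$\|(B_k-J_k)u_k\|\ge\frac{|\langle F_k,B_ku_k\rangle|-|\langle g_k,u_k\rangle|}{\|F_k\|}\ge c_0q_k-C\omega(\alpha_k^p).$$

Also $\|y_k/t_k-J_ku_k\|\le L\omega(t_k)\le C\omega(\alpha_k^p)$. Therefore

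$$\|(B_k-Z_k)u_k\|\ge c_0q_k-E,\qquad\|y_k/t_k-Z_ku_k\|\le E,$$

where $E=C(\omega(\delta)+\omega(\alpha_k^p))$ and $C$ does not depend on $\delta$. By (11),

$$\|B_{k+1}-Z_k\|_F^2\le R_k^2-\tfrac12c_0^2q_k^2+2E^2.$$

Separating the cases $\alpha_k^p\le\delta$ and $\alpha_k^p>\delta$, we find $2E^2\le C_1\omega(\delta)^2+C_1\delta^{-1/p}\alpha_k$, with $C_1$ independent of $\delta$. Fix $\delta$ so that $C_1\omega(\delta)^2\le c_0^2/(4\Delta^2)$. Since $q_k\ge1/\Delta$,

$$\|B_{k+1}-Z_k\|_F^2\le R_k^2-\tfrac14c_0^2q_k^2+C\alpha_k .$$

Finally, $R_{k+1}$ and $\|B_{k+1}-Z_k\|_F$ are both at most $C\sqrt k$ and differ by at most $C\alpha_k$. Their squares thus differ by at most $C\sqrt k\,\alpha_k$, which proves (10). □

**Proposition 3.2.** *Assume that $M=1$ or that the search is balanced. If $\|F_k\|\ge\varepsilon$ and $\theta_k\le\bar\theta$ for $0\le k\le N$, then*

$$\sum_{k=1}^N\frac{\mu_k}{k}\le C\gamma^{-M}.$$

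*Proof.* Each null iteration halves $1-\theta_k$, so at most $C$ of the iterations $k<N$ are null. Each term of the sum is at most $\mu_1$. It is therefore enough to bound the sum over an interval $[a,b]\subset[1,N-1]$ of regular iterations. Since $q_k\ge1/\Delta$, it suffices to bound

$$S=\sum_{k=a}^b\frac{\mu_kq_k^2}{k}.$$

Multiply (10) by $\mu_k/k$ and add. These weights are nonincreasing, so

$$cS\le\frac{\mu_aR_a^2}{a}+C\sum_{k=a}^b\frac{\mu_k\alpha_k}{\sqrt k}\le C+C\sum_{k=a}^{b-M+1}\frac{\mu_k\alpha_k}{\sqrt k}.$$

For $k$ in the last sum, Proposition 2.3 gives $\alpha_k\le q_{i(k)}t_{i(k)}$. By the Cauchy–Schwarz inequality, that sum is at most

$$\Big(\sum_k\frac{\mu_k}{k}q_{i(k)}^2\Big)^{1/2}\Big(\sum_k\mu_kt_{i(k)}^2\Big)^{1/2}.$$

Since $\mu_k/k=k^{-M}\omega(1/k)^{1-M}$ and $k\le i(k)\le Mk$, we have $\mu_k/k\le M^M\mu_{i(k)}/i(k)$. Each index of $[a,b]$ equals $i(k)$ for at most $M$ values of $k$. Hence the first factor is at most $CS^{1/2}$.

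The second factor is at most $C\gamma^{-M/2}$, by Proposition 2.3 and $\sum_kD_k\le C$. Thus $S\le C+C\gamma^{-M/2}S^{1/2}$, and $S\le C\gamma^{-M}$. □

We can now prove the main result.

**Theorem 3.3.** *Let Algorithm 2 generate an infinite run that satisfies* (H) *with a modulus for which* (4) *holds. Assume that $\theta_k$ is eventually constant, and that $M=1$ or the line search is balanced. Then*

$$\lim_{k\to\infty}F(x_k)=0 .$$

*In particular, every limit point of $\{x_k\}$ solves* (1).

*Proof.* By Proposition 2.2, $f_k$ converges. Suppose that the limit is positive. Since no $F_k$ vanishes, $\varepsilon=\inf_k\|F_k\|>0$. Proposition 3.2, with $\bar\theta=\max_k\theta_k$, then gives $\sum_k\mu_k/k<\infty$. This contradicts (4). □

**Theorem 3.4.** *Assume* (H) *with $\omega(t)=t$, and that $M=1$ or the line search is balanced. If $\|F_k\|\ge\varepsilon$ and $\theta_k\le\bar\theta<1$ for $0\le k\le N$, then $N\le\exp(C\gamma^{-M})$, where $C$ does not depend on $\gamma$.*

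*Proof.* Here $\mu_k=1$, so Proposition 3.2 gives $\log N\le C\gamma^{-M}$. □

### 3.1 Analysis of the case $\theta_k\to1$

When the set $K_*$ of null iterations is infinite, [4, Theorem 4.3] assumes that $\|B_k-J_k\|\to0$ along $K_*$. Algorithm 2 does not improve $B_k$ at a null iteration. A familiar remedy is to recompute the matrix; compare [1, 13]. Theorem 3.3 shows that it is enough to do so at null iterations, and then no hypothesis on $B_k$ or $\theta_k$ remains.

**Corollary 3.5.** *Modify Algorithm 2 as follows. The least squares problem is solved over $\|d\|\le\Delta$. At a null iteration, $B_{k+1}$ is the forward difference Jacobian at $x_k$ with increment $1-\theta_k$.*

*Consider an infinite run satisfying* (H) *and* (4)*, with $M=1$ or a balanced search. Then either $F_k\to0$, or $K_*$ is infinite and every limit point of $\{x_k\}_{k\in K_*}$ is stationary for $f$. If $J$ has rank $m$ at all limit points of the run, then $F_k\to0$.*

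*Proof.* The recomputed matrices have Frobenius norm at most $\sqrt nL$, so Lemma 3.1 and Theorem 3.3 remain valid. This settles the case of a finite $K_*$.

Otherwise $\theta_k\to1$. Let $x_k\to x^*$ along a subsequence of $K_*$. Along it, $x_{k+1}=x_k$ and $B_{k+1}\to J(x^*)$.

Suppose that $g(x^*)\ne0$. Then $\|J(x^*)d+F(x^*)\|<\|F(x^*)\|$ for some $\|d\|\le\Delta$. So there is $\theta'<1$ such that, for large $k$ in the subsequence, iteration $k+1$ is regular and

$$\|B_{k+1}d_{k+1}+F_{k+1}\|\le\theta'\|F_{k+1}\|.$$

It follows that $\limsup\langle g_{k+1},d_{k+1}\rangle\le-(1-\theta')\|F(x^*)\|^2<0$ along the subsequence, contrary to Proposition 2.2. Hence $g(x^*)=0$.

If $J(x^*)$ has rank $m$, then $F(x^*)=0$. Since $f_k$ converges, $F_k\to0$. □

## 4 Sharpness of the results

We take $m=2$ and $n=7$, identify $\mathbb R^2$ with $\mathbb C$, and write $x=(\xi,w,z)\in\mathbb R^4\times\mathbb C\times\mathbb R$. The examples have the form

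$$F(x)=(w+\psi(z))\,e^{\mathrm i\|\xi\|^2},\tag{12}$$

where $\psi$ is even, convex and continuously differentiable, with $\psi(0)=0$. These systems have solutions. Since $\partial F/\partial w$ is a rotation, both singular values of $J$ are at least 1 everywhere. In particular, $\|g\|\ge\|F\|$.

Call a run of Algorithm 2 *stalled* if $B_kd_k=-F_k$ at all its iterations and $\|F_k\|\ge\sqrt2$ at all its iterates. In such a run $\theta_k$ is constant.

**Theorem 4.1.** *Fix $M$, $\Delta$, $\theta_0$ and $\tau\in[\tau_{\min},\tau_{\max}]$.*

(a) *Let $M\ge2$, $\gamma\in(0,1)$, and let $\omega$ be a modulus that violates* (4)*. Let $\alpha_+$ and $\alpha_-$ both be reduced by the factor $\tau$. There are a map* (12) *whose Jacobian has modulus $O(\omega)$ on bounded sets, data $x_0,B_0$, and $c>0$ with this property: whenever $0<\eta_k\le c(k+1)^{-2}$ for all $k$, Algorithm 2 has an infinite, bounded, stalled run.*

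(b) *Let $M\ge2$, $\gamma\in(0,1)$. Let $\alpha_+$ be reduced by $\tau$ and $\alpha_-$ by a factor $\tau'\in(\tau,\tau_{\max}]$. Then the same property holds, for suitable $x_0,B_0,c$, for the analytic map* (12) *with $\psi=0$.*

(c) *Let $M\ge1$ and $\psi(z)=z^2$, and let both trial steps be reduced by $\tau$. There are $x_0,B_0$ and $\rho,c,\gamma_0>0$ with this property: whenever $\gamma\le\gamma_0$ and $0<\eta_k\le c\gamma^M(k+1)^{-2}$ for all $k$, there is a stalled run in the ball $\|x\|\le\rho$ with at least $\exp(c\gamma^{-M})$ iterations.*

Known counterexamples for Quasi-Newton minimization [3, 10, 14] prescribe the iterates and then fit a function to them. We also prescribe part of the run in advance, namely a few scalar sequences. The map (12) is explicit, and the work consists in finding directions that realize those sequences. In Sections 4.1 and 4.2, $C$ depends only on $M,\Delta,\tau$.

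### 4.1 The prescribed values

Put

$$\Delta'=\min\{1,\Delta/2\},\qquad\bar q=\frac1{\tau\Delta'},\qquad h=\frac1{\bar q\sqrt M}<1.$$

Let $\zeta\in(0,1/4)$, $A>0$, an integer $j_0\ge3$ and ratios $\beta_j\in(0,1/2]$ be given.

The run consists of *sweeps* $j=j_0,j_0+1,\dots$. Sweep $j$ has $j$ *blocks* of $M$ iterations each. The *level* $V$ of a block is the value of $f$ at its starting point. Set

$$t_{j,l}=\frac hj\beta_j^{\,l-1},\qquad\sigma_{j,l}=\gamma t_{j,l}^2\quad(1\le l\le M),\qquad\sigma_{j,0}=0 .$$

Write $\varphi_k=\|\xi_k\|^2$. We start from $f_0=2$, $z_0=0$ and $\varphi_0=A^2$. If $k$ is the $l$-th iteration of a block of level $V$ in sweep $j$, we require:

- $t_k=t_{j,l}$ and $f_{k+1}=V-\sigma_{j,l}$;
- $z_{k+1}=\zeta t_{j,l+1}$ if $l<M$, and $z_{k+1}=0$ if $l=M$;
- $\varphi_{k+1}=\varphi_k+(-1)^{j-j_0}2\pi/j$ if $l=1$, and $\varphi_{k+1}=\varphi_k$ otherwise.

Let $r_k=\sqrt{2f_k}$ and $w_k=r_k-\psi(z_k)\in\mathbb R$, so that $F_k=r_ke^{\mathrm i\varphi_k}$. Let $\alpha_k$ be the power of $\tau$ for which $\tau\Delta'<t_k/\alpha_k\le\Delta'$, and let $q_k=\alpha_k/t_k$. Then $q_k\le\bar q$ and $\alpha_k\le1/j$.

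We keep only the blocks of level $V\ge3/2$. In them $\sqrt2\le r_k\le2$, $|z_k|\le1/j_0$ and $A^2\le\varphi_k\le A^2+2\pi$. Sweep $j$ lowers the level by

$$j\sigma_{j,M}=\gamma h^2\beta_j^{2(M-1)}/j.\tag{13}$$

We shall assume that

$$\psi'(1/j_0)\le1,\qquad\gamma\le\zeta j\beta_j^2\quad(j\ge j_0).\tag{14}$$

Then $|w_k|\le3$, so the iterates lie in a ball that depends only on $A$. Moreover,

$$|r_{k+1}-r_k|\le|f_{k+1}-f_k|\le\gamma t_k^2/\beta_j^2\le\zeta t_k.\tag{15}$$

### 4.2 The directions

**Lemma 4.2.** *There are $\zeta$, $A$ and $j_*\ge3$, depending only on $M,\Delta,\tau$, with the following property. Let $j_0\ge j_*$, assume* (14)*, and take $x_0=(Ae_3,2,0)$ and $B_0=j_0\,(I_2\ \ 0)$. Then one can choose $d_k$ with $B_kd_k=-F_k$ and $\|d_k\|=1/q_k$ so that $x_{k+1}=x_k+\alpha_kd_k$ has the prescribed values, the matrices being updated by* (9).

*Proof.* Put

$$a_k=\frac{w_{k+1}-w_k}{t_k},\qquad b_k=\frac{z_{k+1}-z_k}{t_k},\qquad p_k=\frac{\varphi_{k+1}-\varphi_k}{2t_k}-\frac{t_k}2(1-a_k^2-b_k^2).$$

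By (14) and (15), $|a_k|\le2\zeta$, $|b_k|\le\zeta$ and $|p_k|\le C$.

Let $P_k$ consist of the first four columns of $B_k$. We seek $d_k=u_k/q_k$ with $u_k=(\hat u,a_k,0,b_k)$ and $\hat u\in\mathbb R^4$. All the requirements hold if

$$P_k\hat u=-q_kF_k-a_kB_ke_5-b_kB_ke_7,\qquad\langle\xi_k,\hat u\rangle=p_k,\qquad\|\hat u\|^2=1-a_k^2-b_k^2.\tag{16}$$

We argue by induction. Suppose that (16) has been solved at all previous iterations, and that the current iteration belongs to sweep $j$.

*Step 1: the matrices grow.* At each previous iteration, (9) gives

$$B_{k+1}B_{k+1}^T=B_kB_k^T-q_k^2F_kF_k^T+y_ky_k^T/t_k^2.$$

Fix a unit vector $v\in\mathbb R^2$. The negative term lowers $\|B_k^Tv\|^2$ by at most $4\bar q^2$.

At the first iteration of a block of sweep $j'$, put $Y_k=(e^{\mathrm i\varphi_{k+1}}-e^{\mathrm i\varphi_k})/t_k$. Then $|Y_k|=2j'\sin(\pi/j')/h\ge4/h$. By (15), $|y_k/t_k-r_kY_k|\le\zeta$. Since $r_k^2\ge2$, it follows that

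$$\langle v,y_k/t_k\rangle^2\ge\langle v,Y_k\rangle^2-1 .$$

The $j'\ge3$ vectors $Y_k$ of a complete sweep have equal lengths and equally spaced arguments. Hence $\sum\langle v,Y_k\rangle^2=j'|Y_k|^2/2\ge8M\bar q^2j'$. A complete sweep therefore raises $\|B_k^Tv\|^2$ by at least $(4M\bar q^2-1)j'\ge2j'+1$.

Thus $\|B_k^Tv\|^2\ge j^2$ at the start of sweep $j$. If $j_*\ge8M\bar q^2$, at the current iteration we have

$$B_kB_k^T\succeq(j^2-4M\bar q^2j)I_2\succeq\tfrac12j^2I_2.\tag{17}$$

*Step 2: three sums nearly cancel.* We have $B_{k+1}=B_k+v_ku_k^T$ with $v_k=y_k/t_k+q_kF_k$. Consequently the increments of $B_ke_5$, $B_ke_7$ and $B_kx_k-F_k$ are, respectively,

$$a_kv_k,\qquad b_kv_k,\qquad\langle u_k,x_k\rangle v_k=(p_k+a_kw_k+b_kz_k)v_k .$$

Fix a sweep $j'$ and a position $l$ in the block. Then $t_k,q_k,z_k,z_{k+1}$ and $\phi=\varphi_{k+1}-\varphi_k$ are the same in all blocks of that sweep, and $|\phi|/t_k\le2\pi/h$. Moreover,

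$$r_k=\sqrt{2(V-\sigma_{j',l-1})},\qquad r_{k+1}=\sqrt{2(V-\sigma_{j',l})},\qquad\frac{r_{k+1}-r_k}{t_k}=\frac{2(\sigma_{j',l-1}-\sigma_{j',l})}{t_k(r_k+r_{k+1})},$$

$$v_k=e^{\mathrm i\varphi_k}\Big(r_k\frac{e^{\mathrm i\phi}-1}{t_k}+\frac{r_{k+1}-r_k}{t_k}e^{\mathrm i\phi}+q_kr_k\Big).$$

So each increment has the form $e^{\mathrm i\varphi_k}\Gamma(V)$, where the function $\Gamma$ on $[3/2,2]$ depends only on $j'$, $l$ and the increment considered. By (15), $|\Gamma|$ and $|\Gamma'|$ are at most $C\zeta$ for the first two increments and at most $C$ for the third.

For fixed $l$, the $j'$ numbers $e^{\mathrm i\varphi_k}$ of a complete sweep add up to zero. The corresponding increments thus have a sum of modulus at most $j'\sup|\Gamma'|$ times the variation of the level in that sweep. These variations add up to at most $1/2$. The current sweep contributes at most $Mj$ further terms. Since $B_0e_5=B_0e_7=B_0x_0=0$, we conclude that

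$$\|B_ke_5\|+\|B_ke_7\|\le C\zeta j,\qquad\|P_k\xi_k\|=\|B_kx_k-w_kB_ke_5-z_kB_ke_7\|\le Cj.\tag{18}$$

*Step 3: solution of* (16). The column $B_ke_6$ remains zero. By (17) and (18), $P_kP_k^T\succeq(\frac12-C\zeta^2)j^2I_2$.

Let $T$ be the $3\times4$ matrix obtained by appending the row $\xi_k^T/\|\xi_k\|$ to $P_k/j$. Since $\|\xi_k\|\ge A$, (18) gives

$$TT^T\succeq(\tfrac12-C\zeta^2-C/A)I_3 .$$

The linear equations in (16) take the form $T\hat u=b$, with $\|b\|\le C(1/j_0+\zeta^2+1/A)$. Choose $\zeta$ small and $A,j_*$ large, so that $TT^T\succeq\frac14I_3$ and $\|b\|\le\frac14$.

The minimum norm solution then has norm at most $\frac12$, whereas $1-a_k^2-b_k^2\ge1-5\zeta^2>\frac14$. Adding a suitable vector of the nontrivial null space of $T$ gives a solution of (16). □

### 4.3 The step lengths

It remains to check that Algorithm 1 returns the prescribed steps.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $\alpha_+$ be reduced by $\tau$, and let $\eta_k<(1-\tau)\gamma t_k^2$ for all $k$. Assume one of the following for all $j\ge j_0$:*

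(i) *$\alpha_-$ is reduced by $\tau$, and $\psi''\ge8\gamma/(\zeta\beta_j)^2$ almost everywhere on $[-1/j,1/j]$;*

(ii) *$\alpha_-$ is reduced by $\tau'>\tau$, and $j^{p'}\ge2/\beta_j^2$, where $p'=1-\log\tau'/\log\tau>0$.*

*Then Algorithm 1 returns $s_k=\alpha_kd_k$ at every iteration.*

*Proof.* Let $k$ be the $l$-th iteration of a block of level $V$ in sweep $j$, and write $\sigma_l=\sigma_{j,l}$. The last of the $M$ values of $f$ produced by a block is the largest of them, and it is the level of the next block. Hence $\bar f_k=V$. Since $f_{k+1}=V-\gamma t_k^2$, the step $s_k$ satisfies (2) strictly.

Let $\alpha_k=\tau^\nu$. The earlier trial steps are $\lambda s_k$, where $|\lambda|t_k\le1$ and either $\lambda\ge1/\tau$ or $\lambda\le-1$. In case (ii), the negative ones satisfy $|\lambda|\ge(\tau'/\tau)^\nu=\alpha_k^{-p'}\ge j^{p'}$. We show that all of them are rejected.

Put $r(\lambda)=(1-\lambda)r_k+\lambda r_{k+1}$ and

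$$\chi(\lambda)=\psi\big((1-\lambda)z_k+\lambda z_{k+1}\big)-(1-\lambda)\psi(z_k)-\lambda\psi(z_{k+1}).$$

Then $f(x_k+\lambda s_k)=\frac12(r(\lambda)+\chi(\lambda))^2$. By (15), $r(\lambda)\ge\sqrt2-\zeta\ge1$. For $\lambda\notin(0,1)$, convexity gives $\chi(\lambda)\ge0$ and $\frac12r(\lambda)^2\ge(1-\lambda)f_k+\lambda f_{k+1}$. Therefore

$$f(x_k+\lambda s_k)-V+\gamma\lambda^2t_k^2\ge(\lambda-1)\sigma_{l-1}+\lambda(\lambda-1)\sigma_l+\chi(\lambda).\tag{19}$$

It suffices to show that the right side is at least $(1-\tau)\sigma_l$, which exceeds $\eta_k$. This is clear for $\lambda\ge1/\tau$. For $\lambda\le-1$ the right side equals

$$(1+|\lambda|)(|\lambda|\sigma_l-\sigma_{l-1})+\chi(\lambda),$$

which is at least $\sigma_l$ if $l=1$. Let $l\ge2$, so that $\sigma_{l-1}=\sigma_l/\beta_j^2$.

In case (ii), $\sigma_{l-1}\le|\lambda|\sigma_l/2$, and the expression is again at least $\sigma_l$.

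In case (i), $\chi(-1)$ is the central second difference of $\psi$ at $z_k=\zeta t_k$ with increment $|z_{k+1}-z_k|\in[\zeta t_k/2,\zeta t_k]$. Hence $\chi(-1)\ge2\gamma t_k^2/\beta_j^2=2\sigma_{l-1}$. As $\chi$ is convex and $\chi(0)=0$, we get $\chi(\lambda)\ge|\lambda|\chi(-1)\ge(1+|\lambda|)\sigma_{l-1}$. The expression is then at least $2\sigma_l$. □

### 4.4 Proof of Theorem 4.1

We use $\zeta,A,j_*$ from Lemma 4.2. Since sweep $j$ has at least $j$ iterations, an iteration $k$ of sweep $j$ satisfies

$$j^2\le j_0^2+3k.\tag{20}$$

*Part (a).* We first regularize $\ell$. For $t>0$ define

$$\tilde\ell(t)=\inf_{\lambda\ge1}\lambda^{1/M}\ell(\min\{\lambda t,1\}).$$

This function is nonincreasing and at least $\ell(1)$. For $s\le t\le1$ it satisfies $\tilde\ell(s)\le(t/s)^{1/M}\ell(t)$. Since $M\ge2$, it follows that

$$\tilde\ell(t)\le\ell(1)t^{-1/M},\qquad\int_0^t\tilde\ell(s)\,ds\le2\omega(t)\qquad(0<t\le1).\tag{21}$$

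The function $a(t)=\ell(\min\{t,1\})^{1-M}$ is nondecreasing, and $I=\int_0^1a(t)\,dt/t$ is finite because (4) fails. With $b=(M-1)/M$,

$$\tilde\ell(t)^{1-M}=\sup_{\lambda\ge1}\lambda^{-b}a(\lambda t)\le b\int_1^\infty a(\lambda t)\lambda^{-b-1}d\lambda .$$

Consequently

$$\int_0^1\tilde\ell(t)^{1-M}\frac{dt}t\le b\int_1^\infty(I+a(1)\log\lambda)\lambda^{-b-1}d\lambda<\infty .$$

Thus $\sum_j\tilde\ell(1/j)^{1-M}/j<\infty$, and in particular $\tilde\ell(1/j)\to\infty$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\int_0^z\tilde\ell(|s|)\,ds$. By (21) and the monotonicity of $\tilde\ell$, we have $|\psi'(z)-\psi'(z')|\le4\omega(|z-z'|)$ for $|z-z'|\le1$. So $J$ has modulus $O(\omega)$ on bounded sets.

Take $\beta_j^2=8\gamma/(\zeta^2\tilde\ell(1/j))$, so that condition (i) of Lemma 4.3 holds. If $j_0$ is large, then $\beta_j\le1/2$, condition (14) holds by (21), and the decrements (13) add up to at most $1/2$. The construction therefore never ends.

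By (21) and (20), $t_k^2\ge c'j^{-3}\ge c''(k+1)^{-2}$ for some $c',c''>0$. Hence the condition on $\eta_k$ in Lemma 4.3 holds when $c$ is small.

*Part (b).* Take $\psi=0$ and $\beta_j=1/\log j$. Since $M\ge2$, the decrements (13) are summable. For large $j_0$ their sum is at most $1/2$, $\beta_j\le1/2$, and (14) and (ii) hold. Again $t_k^2\ge c'j^{-3}$, and we conclude as in (a).

*Part (c).* Take $j_0=j_*$ and $\beta_j^2=4\gamma/\zeta^2$, with $\gamma\le\zeta^2/16$. Then $\beta_j\le1/2$, and (14) and (i) hold. The data $x_0,B_0$ and the ball containing the iterates do not depend on $\gamma$.

By (20), $\gamma t_k^2\ge c'\gamma^M/(k+1)$ with $c'$ independent of $\gamma$, so Lemma 4.3 applies when $c$ is small. By (13), the sweeps up to $j$ lower the level by at most $C\gamma^M\log j$. Hence all sweeps with $j\le\exp(\gamma^{-M}/(2C))$ are completed. Reducing $c$ and $\gamma_0$ gives the result. □

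**Remark 4.4.** All trial points lie in a fixed ball, so $F$ can be changed outside a larger ball to make its level sets bounded. Also, replacing $F(x)$ by $SF(x/S)$ multiplies the directions by $S$ and the admissible $\eta_k$ by $S^2$. Parts (a) and (b) therefore give counterexamples for every sequence $\eta_k=O(k^{-2})$, provided that $\Delta$ is large enough.

The exponential bound does not depend on the freedom in the choice of $d_k$.

**Corollary 4.5.** *Let the parameters be as in Theorem 4.1(c), with possibly smaller $c$ and $\gamma_0$. For each such $\gamma$ and $\{\eta_k\}$ there are an analytic system with $m=n=7$ and starting data such that, for at least $\exp(c\gamma^{-M})$ iterations, $B_k$ is nonsingular, $d_k=-B_k^{-1}F_k$ and $\|F_k\|\ge1$. These iterations satisfy* (H) *with $\omega(t)=t$, and $\rho$, $L$ and $\|B_0\|_F$ are bounded independently of $\gamma$.*

*Proof.* Take a finite run from (c), with directions $d_0,\dots,d_N$. We have $\|B_ku_{k-1}\|=\|y_{k-1}\|/t_{k-1}\le C$. By (17), if $j_*$ is large enough, $u_{k-1}$ is not in the row space of $B_k$. So $\langle u_{k-1},d\rangle$ is not constant on the affine space $\{d:B_kd=-F_k\}$.

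All line search decisions are strict, $\|d_k\|<\Delta$, and each $B_k$ has full rank. We may therefore perturb $d_0,d_1,\dots$ in turn, each within its current affine space, and keep the same $\alpha_k$. In this way we obtain a run with $\|F_k\|\ge1$, distinct iterates, and $t_k+\langle u_k,d_{k+1}\rangle\ne0$ for $k<N$.

Complete $B_0$ to a nonsingular $7\times7$ matrix $\hat B_0$, and define

$$c_k=\frac{d_k-d_{k+1}-s_k}{t_k+\langle u_k,d_{k+1}\rangle},\qquad\hat B_{k+1}=\hat B_k(I+c_ku_k^T),\qquad\hat F_k=-\hat B_kd_k .$$

These matrices are nonsingular, because $1+\langle u_k,c_k\rangle=\|d_k\|/(t_k+\langle u_k,d_{k+1}\rangle)\ne0$.

The matrix $\hat B_{k+1}$ is the only one of the form $\hat B_k+vu_k^T$ that maps $s_k+d_{k+1}$ to $\hat B_kd_k$. This relation says that $\hat B_{k+1}s_k=\hat F_{k+1}-\hat F_k$, so $\hat B_{k+1}$ is the Broyden update of $\hat B_k$. The matrices $B_k$ satisfy the same relation. By induction, the first two rows of $\hat B_k$ and $\hat F_k$ are $B_k$ and $F_k$.

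Let $G:\mathbb R^7\to\mathbb R^5$ be a polynomial map that interpolates the last five components of $\hat F_k$ at $x_k$, $0\le k\le N$. Consider the system $(F,\delta G)$, and multiply the last five rows of $\hat B_0$ by $\delta>0$. This scaling does not change the directions. For small $\delta$ it does not change the finitely many line search decisions, and the required bounds hold uniformly in $\gamma$. □

## 5 Conclusions

For bounded runs of DF-QNB with an eventually constant forcing term and a balanced line search, the Dennis–Moré type hypothesis (3) can be replaced by the condition (4) on the problem alone. The whole sequence of residuals then tends to zero. For $M\ge2$, no modulus that violates (4) gives this guarantee for all admissible runs. If the matrix is recomputed at null iterations, the hypothesis on the forcing term can be replaced by full rank of $J$ at the limit points.

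One practical consequence is that the two trial steps should be reduced by the same factor. With different factors and $M\ge2$, the method can fail on an analytic system whose Jacobian is uniformly surjective. Even with equal factors and a Lipschitz Jacobian, the worst-case number of iterations is $\exp(\Theta(\gamma^{-M}))$ as $\gamma\to0$.

Two questions remain open. The infinite runs of Theorem 4.1 do not use minimum norm directions, and we do not know whether (4) is still necessary under that rule. The square systems of Corollary 4.5 are ill-conditioned, and we do not know whether the exponential bound is attained by well-conditioned ones.

## References

[1] E.G. Birgin, N. Krejić and J.M. Martínez, *Globally convergent inexact quasi-Newton methods for solving nonlinear systems*. Numerical Algorithms, **32** (2003), 249–260.

[2] O. Burdakov and A. Kamandi, *Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations*. arXiv:1712.01142 (2017).

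[3] Y.-H. Dai, *Convergence properties of the BFGS algorithm*. SIAM J. on Opt., **13** (2002), 693–701.

[4] N. Echebest, M.L. Schuverdt and R.P. Vignau, *Two derivative-free methods for solving underdetermined nonlinear systems of equations*. Comp. and Applied Math., **30** (2011), 217–245.

[5] G.N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*. Comp. and Applied Math., **40** (2021).

[6] A. Griewank, *The "global" convergence of Broyden-like methods with a suitable line search*. J. Australian Math. Soc. Ser. B, **28** (1986), 75–92.

[7] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*. SIAM J. on Numerical Analysis, **23** (1986), 707–716.

[8] W. La Cruz, J.M. Martínez and M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*. Mathematics of Computation, **75** (2006), 1429–1448.

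[9] D.H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*. Opt. Methods and Software, **13** (2000), 181–201.

[10] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, *On the nonconvergence of the DFP method*. arXiv:2608.21708 (2026).

[11] C. Liu and L. Luo, *Randomized quasi-Gauss–Newton methods for solving general nonlinear equations*. arXiv:2608.27084 (2026).

[12] L. Marini, B. Morini and M. Porcelli, *Quasi-Newton methods for constrained nonlinear systems: complexity analysis and applications*. Comp. Opt. and Applications (2018), doi:10.1007/s10589-018-9980-7.

[13] J.M. Martínez, *Quasi-inexact-Newton methods with global convergence for solving constrained nonlinear systems*. Nonlinear Analysis, **30** (1997), 1–7.

[14] W.F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*. Math. Prog., **99** (2004), 49–61.

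[15] B. Morini, M. Porcelli and Ph.L. Toint, *Approximate norm descent methods for constrained nonlinear systems*. Mathematics of Computation, **87** (2018), 1327–1351.

[16] T. Taminiau, *Derivative-free method for solving underdetermined systems of nonlinear equations*. Master's thesis, École polytechnique de Louvain (2023).

[17] H.F. Walker and L.T. Watson, *Least-change secant update methods for underdetermined systems*. SIAM J. on Numerical Analysis, **27** (1990), 1227–1262.
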